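# Variance Sparsity Recovers Causal Variables under Arbitrary Mixing at the Supervised Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing et al. (2024) showed that, under linear mixing and multi-node do-interventions, the causal variables form the representation whose coordinates most often have zero variance. They asked whether this principle extends to nonlinear mixing. We prove that it does when intervention targets and values are drawn independently, and that it is stable. A non-collapsed feature that is constant almost as often as possible is close to a function of one causal variable, with error linear in the shortfall. The constants depend only on the intervention rate and an overlap parameter. They do not depend on the number of variables, the graph, hidden confounders or the mixing, which may be discontinuous and noisy. Consequently, with a common intervention rate, all causal variables can be learned from a bounded number of observations per environment, with unknown targets and an error bound of the same order as in supervised classification. In contrast, every design with logarithmically many target sets needs $\exp(\Omega(d/\log d))$ observations for $d$ variables in the worst case.

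## 1. Introduction

Causal representation learning aims to recover the variables of a causal system from measurements that mix them (Schölkopf et al., 2021). Most of its theory shows that a representation which satisfies some criterion exactly must be disentangled. A learner satisfies a criterion only approximately. What it needs is a guarantee that nearly optimal representations are nearly disentangled, and that this remains true in large systems.

Finite-sample guarantees are available under linear mixing (Acartürk et al., 2024; Lee et al., 2026). When both the mixing and the structural causal model (SCM) are nonparametric, the main identifiability results concern exact solutions and smooth invertible mixing (von Kügelgen et al., 2023; Ng et al., 2025; Cao et al., 2026).

Our starting point is a criterion that involves neither densities nor derivatives. Bing et al. (2024) count the coordinates of a representation that have nonzero variance in each interventional environment, and show that minimizing this count undoes a linear mixing. We view a random multi-node do-intervention as a *random restriction*, in the sense of the analysis of Boolean functions. Their criterion then becomes a test of whether a function depends on one coordinate. The classical analysis of such tests uses independent coordinates. We analyze the test in an arbitrary acyclic SCM with overlap, where fixing one variable changes all its descendants.

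The **main contributions** are the following.

1. We prove a dimension-free stability theorem for variance sparsity (Theorem 6 and Corollary 7). It applies to one feature at a time, needs no decoder, and assumes nothing about the mixing.
2. We give an estimator that recovers the causal variables, their number and the intervention targets, with error $O(\alpha+(V\log N+\log d)/N)$ per variable from $2N$ environments (Theorem 9). Here $V$ is a VC dimension of the encoder class and $\alpha$ is its approximation error.
3. We show that the logarithmic designs that suffice under linear mixing admit no such guarantee (Theorem 10).

## 2. Motivating Example

Suppose each variable is targeted independently with probability $\rho$. A continuous causal variable then takes the same value on two observations from one environment with probability $\rho$. One might hope that no other continuously distributed feature does better. This is false.

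**Example 1.** Let $Z_1,\dots,Z_d$ be independent, with density $\kappa<1$ on $[0,\frac12]$ and $2-\kappa$ on $(\frac12,1]$. Each environment fixes its targets at independent uniform values. Consider the entangled feature $Y=\min_i Z_i$.

Draw $n\ge2$ observations from one environment. They have the same $Y$ exactly when the smallest of all their entries belongs to a target. Near zero, target values occur with intensity $d\rho$, and the other entries with total intensity $dn(1-\rho)\kappa$. Hence
$$\mathbb P(Y^1=\dots=Y^n)\longrightarrow\frac{\rho}{\rho+n(1-\rho)\kappa}\qquad(d\to\infty).$$
For $\rho=\frac12$, $\kappa=\frac14$ and $n=2$ the limit is $\frac23$, so $Y$ beats every true variable.

The feature succeeds by guessing which variable was targeted and reporting its value. Its advantage lasts while $n<1/\kappa$. A general SCM offers many more ways to guess. We show that a bounded number of observations per environment defeats all of them.

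## 3. Disentanglement from Random Multi-Node Interventions

### 3.1 Problem Setting

**Notation.** We write $[D]=\{1,\dots,D\}$ and $z_{<k}=(z_1,\dots,z_{k-1})$. All spaces are standard Borel and all maps are measurable.

**Data generating process.** Let $Z=(Z_1,\dots,Z_D)$ list the nodes of an acyclic SCM in a causal order, with mechanisms $p_k(\cdot\mid z_{<k})$. The *causal variables* are the nodes in a set $I\subseteq[D-1]$ of size $d\ge1$. The other nodes are never targeted. They include any hidden confounders and the observation $X=Z_D$. The mixing is thus an arbitrary Markov kernel.

An environment is a vector $e=(e_1,\dots,e_D)$. If $e_k=*$, node $k$ follows its mechanism. Otherwise it is set to $e_k$ by a do-intervention. The resulting law of $Z$ is $P^e$.

Let $E$ be a random environment and $T=\{k:E_k\ne *\}$ its target set. Given $E$, the *replicates* $Z^1,Z^2,\dots$ are independent draws from $P^E$. We write $\mathbb P$ for the joint law, and call the law of one replicate the *pooled law*. The learner sees observations grouped by environment. It sees neither targets nor values.

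**Objective.** A *feature* is a function $Y$ of $Z$, for example an encoder output $h(X)$. Its value on $Z^j$ is $Y^j$. It is *discrete* if it takes countably many values.

**Definition 2 (Disentanglement error and collision probability).** For a discrete feature $Y$ and $i\in I$, let
$$\operatorname{err}_i(Y)=\inf_\phi\mathbb P\big(Y\ne\phi(Z_i)\big),\qquad \operatorname{col}(Y)=\sum_y\mathbb P(Y=y)^2 .$$

A feature recovers $Z_i$ when both quantities are small. It is then, with high probability, a fine rounding of a relabeling of $Z_i$. Relabelings cannot be identified, because the mixing can absorb them.

### 3.2 Assumptions

**Assumption 3 (Independent targets).** The coordinates of $E$ are independent. For $i\in I$, with probability $\rho_i>0$ the value $E_i$ is drawn from a law $q_i$, and otherwise $E_i=*$. We assume $\rho:=\max_i\rho_i<1$.

**Assumption 4 (Overlap).** There is $\kappa\in(0,1]$ such that, for all $i\in I$ and all $z_{<i}$,
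$$\kappa\, q_i\le p_i(\cdot\mid z_{<i})\le \kappa^{-1}q_i .$$

Overlap holds for conditional densities on $[0,1]$ that are bounded above and away from zero, with $q_i$ uniform. It also holds for bounded mechanism functions with additive Laplace noise, with $q_i$ the noise law. It is a condition on single nodes, and allows joint density ratios that are exponentially large in $d$.

The following quantity is a version of the zero-variance count that can be estimated from few observations.

**Definition 5 (Agreement).** Let $A_n(Y)=\{Y^1=\dots=Y^n\}$ and $S_n(Y)=\mathbb P(A_n(Y))$.

### 3.3 Identifiability Result

**Theorem 6 (Stable disentanglement).** Suppose Assumptions 3 and 4 hold. There are $n_0$ and $c,C>0$, depending only on $\rho$ and $\kappa$, with the following property. For every $n\ge n_0$ and every discrete feature $Y$, some $i\in I$ satisfies
$$c\,\big(\operatorname{err}_i(Y)+\rho-\rho_i\big)\;\le\;\rho-S_n(Y)+C\operatorname{col}(Y). \tag{1}$$

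A union bound gives the converse $\rho_i-S_n(Y)\le n\operatorname{err}_i(Y)$. With equal rates and $n=n_0$, the observable shortfall $\rho-S_n(Y)$ and the unobservable error $\min_i\operatorname{err}_i(Y)$ are therefore equivalent, up to constants and the collision term. Example 1, finely rounded, shows that $n_0\ge1/\kappa$ is necessary.

For real-valued features the theorem becomes a statement about small variances. Let $\operatorname{Var}_e$ denote variance under $P^e$, and let $\operatorname{dist}_i(g)=\inf_\phi\mathbb E|g-\phi(Z_i)|$.

**Corollary 7 (Approximate variance sparsity).** Suppose Assumptions 3 and 4 hold. Let $g$ be a feature whose pooled law is uniform on $[0,1]$, and let $\sigma\ge0$. Some $i\in I$ satisfies
$$c\,\big(\operatorname{dist}_i(g)+\rho-\rho_i\big)\le\rho-\mathbb P\big(\operatorname{Var}_E(g)\le\sigma^2\big)+C'\sqrt\sigma ,$$
where $C'$ depends only on $\rho$ and $\kappa$.

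Exact identifiability follows under a weaker form of overlap, which covers additive Gaussian noise. As in Bing et al. (2024), $\|\cdot\|_{\rm Var}$ counts the coordinates of a vector that are non-constant in an environment.

**Corollary 8 (Exact identification).** Suppose Assumption 3 holds. For each $i\in I$, suppose that $Z_i$ is real-valued and almost surely a function of $X$, that $q_i$ is atomless, and that every $p_i(\cdot\mid z_{<i})$ has the same null sets as $q_i$.

(a) Let all rates be equal. Let $\hat Z=(g_1(X),\dots,g_d(X))$ have atomless real coordinates and determine $Z_I$ almost surely. If $\mathbb E\|\hat Z\|_{\rm Var}\le\mathbb E\|Z_I\|_{\rm Var}$, then $\hat Z$ equals $Z_I$ almost surely, up to a permutation and invertible relabelings of the coordinates.

(b) For arbitrary rates, the joint law of $(X^1,X^2,\dots)$ determines $d$, the causal variables up to the same ambiguity, and the targets of almost every environment.

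The proofs are in Appendix A. The proof of Theorem 6 has three steps. First, when two replicates agree on a non-collapsed feature, its value can be traced to one targeted node, and each replicate alone determines which node. Second, if this happens with probability near $\rho$, the node is nearly always the same. Third, an entropy inequality improves this coarse conclusion to the linear bound (1).

## 4. Learning from Finite Samples

### 4.1 Algorithm

Let all rates equal $\rho$, and put $n=n_0$. The data are $N\ge2$ independent *units*. A unit consists of $n$ observations $X^1,\dots,X^n$ from one random environment and one observation $\tilde X$ from an independent environment.

Let $\mathcal H$ be a countable class of discrete encoders. Let $V\ge1$ bound the VC dimension of the sets $\{(x,x'):h(x)=h(x')\}$ for $h\in\mathcal H$. Write $\hat{\mathbb P}$ for the empirical law of the units, and define the score
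$$\hat F(h)=\hat{\mathbb P}\big(A_n(h)\big)-\lambda\,\hat{\mathbb P}\big(h(X^1)=h(\tilde X)\big).$$
The constants $\lambda$ and $\delta$ used here depend only on $\rho,\kappa$ and are fixed in Appendix A.

1. Call $h$ a candidate if $\hat F(h)\ge\rho-\delta/2$.
2. Output a remaining candidate $h$ of largest score.
3. Remove every candidate $h'$ with $\hat{\mathbb P}(A_n(h)\triangle A_n(h'))<\rho(1-\rho)$. If candidates remain, return to step 2.

### 4.2 Results

**Theorem 9 (Learning at the supervised rate).** Suppose Assumptions 3 and 4 hold with equal rates. Suppose that for every $i\in I$ some $h_i^*\in\mathcal H$ has $\operatorname{err}_i(h_i^*)+\operatorname{col}(h_i^*)\le\alpha$. For $\beta\in(0,1)$ put
$$r=\frac{V\log N+\log(d/\beta)}{N}.$$
There is $K$, depending only on $\rho$ and $\kappa$, such that if $\alpha+r\le1/K$, the following holds with probability at least $1-\beta$. The algorithm outputs exactly $d$ encoders, and they can be indexed by $I$ so that, for all $i\in I$,
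$$\operatorname{err}_i(\hat h_i)+\operatorname{col}(\hat h_i)+\mathbb P\big(A_n(\hat h_i)\,\triangle\,\{i\in T\}\big)\le K(\alpha+r).$$

This is the order of the usual VC bound for fitting $d$ classifiers to labeled data. The last term on the left says that $\hat h_i$ also detects whether variable $i$ is targeted. Observation noise and misspecification of $\mathcal H$ enter only through $\alpha$.

Under linear mixing, a strongly separating system of $2\lceil\log_2 d\rceil$ target sets suffices for identification (Bing et al., 2024). The next theorem shows that such a system cannot replace Assumption 3.

**Theorem 10 (Few target sets require many observations).** Let $d\ge3$. Let $T$ have any law supported on at most $m$ sets, with target values drawn independently from laws $q_i$. There are mechanisms and laws $q_i$ satisfying Assumption 4 with $\kappa=\frac12$, and two mixing bijections $f_0,f_1$ that give the same pooled law of $X$, such that:

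(a) Some binary function of a coordinate of $f_1^{-1}(X)$ cannot be predicted from any one coordinate of $f_0^{-1}(X)$ with error below $\frac16$.

(b) For $N$ observations, divided in any fixed way among independent environments, the two data distributions have total variation distance at most
$$Nm\exp\Big(-\frac{d-3}{30m}\Big).$$
This holds even if the targets are revealed.

Polynomial sample size thus requires $\Omega(d/\log d)$ possible target sets. Under independent targets, Theorem 9 learns either of these two models to any fixed accuracy from $O(\log d)$ observations, with $\mathcal H$ the $2d$ rounded coordinates of $f_0^{-1}$ and $f_1^{-1}$. The two statements are compatible because $f_1$ is built for the given design, and fresh random targets escape it.

## 5. Related Work

The variance sparsity principle, its formulation with a random environment, and the question of nonlinear mixing are due to Bing et al. (2024). Xu et al. (2024) use a related sparsity principle for masked latent variables under linear and piecewise linear mixing. Ahuja et al. (2023) treat single-node do-interventions under polynomial mixing. For diffeomorphic mixing they obtain approximate identification from many such interventions per variable, under regularity conditions.

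For unknown multi-node interventions, Varıcı et al. (2024) handle stochastic interventions under linear mixing. Lee et al. (2026) prove finite-sample bounds with logarithmically many environments when both the SCM and the mixing are linear. Cao et al. (2026) identify smooth nonlinear models from $\lceil\log_2(d+1)\rceil$ environments of counterfactual pairs, and give a finite-sample procedure for a parametric model. Their pairs share exogenous noise and our replicates do not, so Theorem 10 does not concern their setting. To our knowledge, no earlier result for unknown multi-node interventions bounds the disentanglement error uniformly over the dimension, the graph and the mixing.

Replicates from a do-intervention are views that share some latent values. Locatello et al. (2020) identify independent factors from pairs that share an unknown subset. Von Kügelgen et al. (2021) and Yao et al. (2024) identify shared blocks of dependent factors. These are exact results for smooth invertible mixing.

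When the variables are independent and $p_i=q_i$, the quantity $S_2$ is a noise stability. Theorem 6 is then a relative of the theorem of Friedgut, Kalai and Naor (2002). Mossel et al. (2010) and Eldan et al. (2022) study how often random restrictions of a product space make a function nearly constant. Several of our tools are classical. Example 1 is the min-wise hashing of Broder (1997). Lemma 11 adapts the tensorization argument for $\Phi$-entropies (Boucheron et al., 2013) to a causal order, and Lemma 13 uses the Hellinger supermartingale of two density processes. Proving coarse stability and then sharpening it is a standard strategy in extremal combinatorics (Ellis et al., 2019).

## 6. Discussion

Under independent random do-interventions, variance sparsity identifies causal variables without linearity or smoothness. Its excess loss controls the disentanglement error, so ordinary generalization bounds become bounds on the recovery of latent variables.

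**Limitations.** The results are statistical, and we report no experiments. We do not show that the score can be maximized efficiently, and the constants from our proof are very large. Assumption 3 is stronger than strong separation, so the linear theorem of Bing et al. (2024) is not a special case. Theorem 9 needs a known common rate and a lower bound on $\kappa$. Variables are recovered up to measurable relabeling, so any order or topology on their values must come from the encoder class.

**Outlook.** We do not know whether $n_0$ can be taken of order $1/\kappa$, which would match Example 1. It is also open which dependent designs admit dimension-free stability.

## References

- E. Acartürk, B. Varıcı, K. Shanmugam, A. Tajer. Sample complexity of interventional causal representation learning. NeurIPS, 2024.
- K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. ICML, 2023.
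- S. Bing, U. Ninad, J. Wahl, J. Runge. Identifying linearly-mixed causal representations from multi-node interventions. CLeaR, 2024.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
- H. Cao, Z. Hao, Z. You, L. Guo, T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- R. Eldan, A. Wigderson, P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450, 2022.
- D. Ellis, N. Keller, N. Lifshitz. Stability versions of Erdős–Ko–Rado type theorems via isoperimetry. J. Eur. Math. Soc., 2019.
- E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math., 2002.
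- I. Lee, T. Jin, B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- F. Locatello et al. Weakly-supervised disentanglement without compromises. ICML, 2020.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.
- I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. AISTATS, 2025.
- B. Schölkopf et al. Toward causal representation learning. Proc. IEEE, 2021.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Tajer. Linear causal representation learning from unknown multi-node interventions. NeurIPS, 2024.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.
- J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.
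- D. Xu et al. A sparsity principle for partially observable causal representation learning. ICML, 2024.
- D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.

## Appendix A. Proofs

### A.1 Auxiliary Lemmata

Constants in this section depend only on $\rho$, $\kappa$ and the parameter named in each lemma. Put $\rho_k=0$ for $k\notin I$.

The pooled law has mechanisms $\bar p_k=\rho_kq_k+(1-\rho_k)p_k$. Overlap gives $\bar p_k\le p_k/\kappa$. With $b=(1-\rho)\kappa$, we obtain
$$(1-\rho_k)\,p_k\ge b\,\bar p_k\qquad\text{for all }k. \tag{2}$$

Let $e^{k\to a}$ be $e$ with coordinate $k$ replaced by $a$. For $k\in I$, let $L_k\in[\kappa,1/\kappa]$ be the density of $q_k$ with respect to $p_k(\cdot\mid Z_{<k})$, evaluated at $Z_k$. If $e_k=*$, the factorization of $P^e$ gives, for every event $F$ and set $B$,
$$\int_B P^{e^{k\to a}}(F)\,q_k(da)=\mathbb E^{e}\big[L_k\mathbf 1_B(Z_k)\mathbf 1_F\big]. \tag{3}$$

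**Lemma 11 (Contraction).** Let $\Phi(x)=x^2$ or $\Phi(x)=x\log x$, and put $\mathsf H(\xi)=\mathbb E\Phi(\xi)-\Phi(\mathbb E\xi)$. Every bounded feature $\xi\ge0$ satisfies
$$\mathsf H(\mathbb E[\xi\mid E])\le(1-b)\,\mathsf H(\xi).$$

*Proof.* We use three standard properties of variance and entropy. The functional $\mathsf H$ is convex. It obeys the chain rule $\mathsf H(\xi)=\mathsf H(\mathbb E[\xi\mid W])+\mathbb E\,\mathsf H(\xi\mid W)$. Under a law $\mu$,
$$\mathsf H_\mu(\xi)=\inf_{t>0}\int\big[\Phi(\xi)-\Phi(t)-\Phi'(t)(\xi-t)\big]\,d\mu,$$
and the integrand is nonnegative.

If there is one node, the last two properties and (2) give
$$\mathsf H(\xi)-\mathsf H(\mathbb E[\xi\mid E_1])=(1-\rho_1)\mathsf H_{p_1}(\xi)\ge b\,\mathsf H(\xi).$$

Now induct on the number of nodes. Let $G=\mathbb E[\xi\mid E]$ and $\bar\xi=\mathbb E[\xi\mid Z_1]$. Since $\mathbb E[G\mid E_1]=\mathbb E[\bar\xi\mid E_1]$, the one-node case gives
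$$\mathsf H(\mathbb E[G\mid E_1])\le(1-b)\mathsf H(\bar\xi).$$

Let $G_z(E_{>1})$ be the analogue of $G$ in the model on the remaining nodes, with $Z_1=z$ substituted. Given $E_1$, the function $G$ is the average of $G_z$ over the conditional law of $Z_1$. Convexity and induction give
$$\mathbb E\,\mathsf H(G\mid E_1)\le\int\mathsf H(G_z)\,\bar p_1(dz)\le(1-b)\,\mathbb E\,\mathsf H(\xi\mid Z_1).$$
Add the two bounds and use the chain rule. ∎

**Lemma 12 (Replicates detect variation).**

(a) Every discrete feature satisfies $1-\max_y\mathbb P(Y=y)\le\mathbb P(Y^1\ne Y^2)/b$.

(b) For every $Q\ge1$ there are $n_1\ge3$ and $\gamma_1\in(0,\frac12]$ such that the following holds. If $\gamma=\mathbb P(Z\in F)\le\gamma_1$ and $n\ge n_1$, then with probability at least $Q\gamma$ some but not all of $Z^1,\dots,Z^n$ lie in $F$.

*Proof.* (a) Apply the variance case of Lemma 11 to $\mathbf 1\{Y=y\}$ and sum over $y$. This gives $S_2-\operatorname{col}\le(1-b)(1-\operatorname{col})$, that is, $1-S_2\ge b(1-\operatorname{col})$. Finally, $\operatorname{col}(Y)\le\max_y\mathbb P(Y=y)$.

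(b) Put $n_1=\lceil4Q/b\rceil$, $t=1/(2n_1)$ and $u=P^E(F)$. We may assume $0<\gamma<t$. The entropy case of Lemma 11 reads
$$\mathbb E[u\log(u/\gamma)]\le(1-b)\gamma\log(1/\gamma).$$
Since $u\log(u/\gamma)\ge-\gamma$,
$$\mathbb E[u;\,u>t]\le\gamma\,\frac{(1-b)\log(1/\gamma)+1}{\log(t/\gamma)}.$$
For $\gamma_1$ small enough, the right side is at most $(1-b/2)\gamma$. Then $\mathbb E[u;\,u\le t]\ge b\gamma/2$. Exactly one of the first $n_1$ replicates lies in $F$ with probability
$$\mathbb E\big[n_1u(1-u)^{n_1-1}\big]\ge\tfrac{n_1}2\,\mathbb E[u;\,u\le t]\ge Q\gamma. \qquad∎$$

Both lemmata use only (2) and the independence of the $E_k$. They therefore remain valid conditionally on $E_i=a$, which turns node $i$ into an untargeted constant.

A *pointer* is a feature $J$ with values in $[D]$. The next lemma attributes agreement to a single targeted node.

**Lemma 13 (Agreement yields a pointer).** For every $\varepsilon>0$ there is $\delta>0$ such that every discrete feature with $\operatorname{col}(Y)\le\delta$ has a pointer $J$ with
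$$\mathbb P\big(\{Y^1=Y^2\}\setminus\{J^1=J^2\in T\}\big)\le\varepsilon .$$

*Proof.* Write $Z,Z'$ for the two replicates and $Y,Y'$ for their features. Let $\mathcal F_k$ be generated by $(E_{\le k},Z_{\le k},Z'_{\le k})$. For a value $y$ with $\mu_y=\mathbb P(Y=y)>0$, put
$$M_k=\mathbb P(Y=y\mid Z_{\le k}),\qquad M'_k=\mathbb P(Y'=y\mid Z'_{\le k}).$$
Given $\mathcal F_{k-1}$, the law of $Z_k$ is $\bar p_k(\cdot\mid Z_{<k})$. So $M$ is an $\mathcal F$-martingale that runs from $\mu_y$ to $\mathbf 1\{Y=y\}$, and similarly for $M'$. We suppress their dependence on $y$.

Fix $R\ge4$ and an integer $m\ge1$. Let $\tau$ be the first time at which one of $M_k,M_k'$ exceeds $R$ times the other, with $\tau=\infty$ if there is none.

*Step 1: when the replicates agree, the martingales stay comparable.* By optional stopping,
$$\mathbb P(Y=Y'=y,\ \tau<\infty)\le\mathbb E[\min(M_\tau,M'_\tau);\,\tau<\infty]\le2\mu_y/R. \tag{4}$$

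*Step 2: their total fluctuation before $\tau$ is bounded.* Let $v_k=\operatorname{Var}(\sqrt{M_k}\mid\mathcal F_{k-1})$. Given $\mathcal F_{k-1}$ and $E_k$, the variables $Z_k$ and $Z_k'$ are independent. Cauchy–Schwarz and the one-node variance case of Lemma 11 give
$$\mathbb E\Big[\sqrt{M_kM_k'}\,\Big|\,\mathcal F_{k-1}\Big]\le\sqrt{(M_{k-1}-bv_k)\,M'_{k-1}} .$$
On $\{k\le\tau\}$ we have $M'_{k-1}\ge M_{k-1}/R$. There the right side is at most $\sqrt{M_{k-1}M'_{k-1}}-bv_k/(2\sqrt R)$. This includes the case $M_{k-1}=0$, where $v_k=0$. Summing over $k$ gives
$$\mathbb E\sum_{k\le\tau\wedge D}v_k\le\frac{2\sqrt R}{b}\,\mu_y .$$

For $\theta\in\{R^{-5},R^{-10},\dots,R^{-5m}\}$, the intervals $O_\theta=[\theta R^{-3},\theta R^2)$ are disjoint subsets of $(0,1)$. Hence one of these values $\theta$, now fixed for all $y$, satisfies
$$\sum_y\mathbb E\sum_{k\le\tau\wedge D}v_k\,\mathbf 1\{M_{k-1}\in O_\theta\}\le\frac{2\sqrt R}{bm}. \tag{5}$$

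*Step 3: the martingale jumps over $\theta$.* Let $s$ be the first time that $M$ lies in $W=[\theta R^{-2},\theta R]$. If $s<\infty$, let $t$ be the first later time that $M$ lies outside $O_\theta$. This time exists because $M_D\in\{0,1\}$. Then
$$\mathbb P(Y=y,\ s<\infty,\ \tau=\infty)\le\mathbb E[M_t;\ s<\infty,\ t\le\tau].$$

At a downward exit, $M_t\le M_s/R$. Such exits contribute at most $\mu_y/R$.

At an upward exit, $M_t\ge4M_s$. Define
$$\Delta=\sum_{s<k\le t\wedge\tau}\Big(\sqrt{M_k}-\mathbb E[\sqrt{M_k}\mid\mathcal F_{k-1}]\Big),$$
with $\Delta=0$ if $s=\infty$. By Jensen's inequality, an upward exit with $t\le\tau$ has
$$\Delta\ge\sqrt{M_t}-\sqrt{M_s}\ge\tfrac12\sqrt{M_t}.$$
These exits therefore contribute at most $4\mathbb E\Delta^2=4\mathbb E\sum_{s<k\le t\wedge\tau}v_k$. Every index in this sum has $M_{k-1}\in O_\theta$. By (5),
$$\sum_y\mathbb P(Y=y,\ s<\infty,\ \tau=\infty)\le\frac1R+\frac{8\sqrt R}{bm}. \tag{6}$$

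*Step 4: a simultaneous jump occurs at a target.* Let $J_y$ be the first $k\ge1$ with $M_k\ge\theta$. Define $J=J_Y$. This is a function of $Z$ alone, and $J\le D$.

Given $\mathcal F_{k-1}$, $E_k=*$ and $Z_k$, the mean of $M_k'$ is at most $M'_{k-1}/(1-\rho_k)\le M'_{k-1}/b$. Conditioning first on $\mathcal F_k$ and then using Markov's inequality gives
$$\sum_k\mathbb P\big(Y=y,\ J_y=k\notin T,\ M'_{k-1}<\theta/R,\ M'_k\ge\theta\big)\le\frac1{bR}\sum_k\mathbb E[M_k;\,J_y=k]\le\frac{\mu_y}{bR}. \tag{7}$$
Since $\mathbb E\mu_Y=\operatorname{col}(Y)$, we also have
$$\mathbb P(\mu_Y\ge\theta R^{-2})\le R^{5m+2}\delta. \tag{8}$$

Suppose that $Y=Y'=y$ and that none of the events in (4), (6), (7), (8) occurs. Then $M$ starts below $W$ and never visits it. With $k=J$, this means $M_j<\theta R^{-2}$ for $j<k$, and $M_k>\theta R$. Since $\tau=\infty$, it follows that $M'_j<\theta/R$ for $j<k$, and $M'_k>\theta$. So the second replicate has the same pointer. As the event in (7) is excluded, $k\in T$.

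The exceptional probability is at most
$$\frac3R+\frac1{bR}+\frac{8\sqrt R}{bm}+R^{5m+2}\delta .$$
Choose $R$, then $m$, then $\delta$. ∎

**Lemma 14 (Successful pointers are nearly constant).** For every $\varepsilon>0$ there are $n_2\ge2$ and $\eta\in(0,\varepsilon]$ with the following property. If a pointer satisfies
$$\mathbb P(J^1=\dots=J^{n_2}\in T)\ge\rho-\eta,$$
then $\mathbb P(J\ne i)\le\varepsilon$ for some $i\in[D]$.

*Proof.* Let $\eta\le\frac14$, to be fixed at the end, and choose $n_2$ with $(1-\eta)^{n_2-1}\le\eta$. Put $u_k(e)=P^e(J=k)$ and $u^*=\max_ku_k$. The sets
$$\mathcal C_k=\{e:\ e_k\ne *,\ u_k(e)\ge1-\eta\},\qquad k\in I,$$
are disjoint. Let $\mathcal C$ be their union. Outside $\mathcal C$ we have $\sum_{k\in T}u_k^{n_2}\le\eta$, so the hypothesis gives $\mathbb P(E\in\mathcal C)\ge\rho-2\eta$.

Call $k\in I$ *free* in $e$ if $e_k=*$. Define
$$B_k(e)=\{a:e^{k\to a}\in\mathcal C_k\},\qquad w_k(e)=q_k(B_k(e)),\qquad U(e)=\sum_{k\text{ free}}w_k(e).$$
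The function $w_k$ does not depend on $e_k$, and $\mathbb P(E\in\mathcal C_k)=\rho_k\mathbb Ew_k$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal C}+U]=\sum_{k\in I}\mathbb Ew_k\ge\frac{\mathbb P(E\in\mathcal C)}{\rho}\ge1-\frac{2\eta}\rho. \tag{9}$$

We claim that every environment satisfies
$$\mathbf 1_{\mathcal C}+U\le1-\kappa(1-u^*)+6\sqrt\eta/\kappa. \tag{10}$$

Fix $e$ and a free $k$. Apply (3) with $F=\{J=k\}$ and $B=B_k(e)$, and then with $F=\{J\ne k\}$ and $B$ the whole space. This gives
$$w_k\le2u_k/\kappa,\qquad \kappa(1-u_k)\le1-w_k+\eta. \tag{11}$$
In particular $U\le2/\kappa$.

If $e\in\mathcal C$, then $1-u^*\le\eta$ and the $u_k$ of free nodes sum to at most $\eta$. Hence $U\le2\eta/\kappa$, and (10) holds. If $e\notin\mathcal C$ and $U=0$, then (10) is immediate.

Suppose $e\notin\mathcal C$ and $U>0$. Keep $B_k=B_k(e)$ and $w_k=w_k(e)$ fixed. For distinct free $k,l$, the environment $e^{k\to a,\,l\to a'}$ gives the events $\{J\ne k\}$ and $\{J\ne l\}$ total probability at least one. Integrate over $(a,a')\in B_k\times B_l$, sum over ordered pairs, and use symmetry and (3). With all sums over free nodes,
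$$\sum_{k\ne l}w_kw_l\le2\sum_k\int_{B_k}\mathbb E^{e^{k\to a}}\Big[\mathbf 1\{J\ne k\}\sum_{l\ne k}L_l\mathbf 1_{B_l}(Z_l)\Big]\,q_k(da).$$

Under $P^{e^{k\to a}}$ and given $Z_{<l}$, the term $L_l\mathbf 1_{B_l}(Z_l)$ has the constant mean $w_l$ and second moment at most $w_l/\kappa$. These terms are therefore uncorrelated. Their sum has second moment at most $U^2+U/\kappa\le6/\kappa^2$.

For $a\in B_k$, the event $\{J\ne k\}$ has probability at most $\eta$. By Cauchy–Schwarz,
$$\sum_{k\ne l}w_kw_l\le 2U\sqrt{6\eta}/\kappa\le5U\sqrt\eta/\kappa .$$
Hence $U^2\le U\max_{k\text{ free}}w_k+5U\sqrt\eta/\kappa$. Divide by $U$ and use the second inequality in (11). This proves (10).

Combining (9) and (10) gives
$$\kappa\,\mathbb E[1-u^*]\le2\eta/\rho+6\sqrt\eta/\kappa .$$
Also $\mathbb P(J^1\ne J^2)\le2\mathbb E[1-u^*]$. For $\eta$ small enough, Lemma 12(a) completes the proof. ∎

For fixed $n$, regard $A_n(Y)$ as a test of whether $i$ is targeted. Its false negative and false positive probabilities are
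$$\operatorname{fn}_i(Y)=\mathbb P\big(i\in T,\ A_n(Y)^c\big),\qquad\operatorname{fp}_i(Y)=\mathbb P\big(i\notin T,\ A_n(Y)\big).$$
They satisfy
$$S_n(Y)=\rho_i-\operatorname{fn}_i(Y)+\operatorname{fp}_i(Y). \tag{12}$$

**Lemma 15 (Coarse stability).** For every $\varepsilon\in(0,\rho/4)$ there are $n_2$ and $\delta\in(0,\varepsilon]$ such that the following holds. If $n\ge n_2$, $\operatorname{col}(Y)\le\delta$ and $S_n(Y)\ge\rho-\delta$, then some $i\in I$ has
$$\operatorname{fp}_i(Y)\le\varepsilon,\qquad\rho-\rho_i+\operatorname{fn}_i(Y)\le2\varepsilon .$$

*Proof.* Take $n_2,\eta$ from Lemma 14 with error $\varepsilon/2$. Take $\delta\le\eta/2$ and $J$ from Lemma 13 with error $\eta/(2n_2)$. A union bound over the pairs $(1,j)$ gives
$$\mathbb P\big(A_n(Y)\setminus\{J^1=\dots=J^{n_2}\in T\}\big)\le\eta/2 .$$
So Lemma 14 applies and yields $i$ with $\mathbb P(J\ne i)\le\varepsilon/2$. Then $\operatorname{fp}_i\le\eta/2+\varepsilon/2\le\varepsilon$. The second bound follows from (12). It implies $\rho_i\ge\rho/2$, so $i\in I$. ∎

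**Lemma 16 (Local stability).** There are $n_1$ and $\varepsilon_1>0$ such that, if $n\ge n_1$, $\rho_i\ge\rho/2$ and $\operatorname{fn}_i(Y)\le\varepsilon_1$, then
$$\operatorname{err}_i(Y)\le\frac{2\operatorname{fn}_i(Y)}{\kappa b\rho},\qquad\operatorname{fp}_i(Y)\le\tfrac18\operatorname{fn}_i(Y)+C_1\operatorname{col}(Y),$$
where $C_1=48/(\kappa\rho)^2$.

*Proof.* Take $n_1,\gamma_1$ from Lemma 12(b) with $Q=96/(\kappa\rho)$. Let $\phi(a)$ be a most likely value of $Y$ given $E_i=a$, with ties broken in a fixed order. Put
$$\gamma(a)=\mathbb P(Y\ne\phi(a)\mid E_i=a),\qquad\ell(a)=\mathbb P(A_n(Y)^c\mid E_i=a).$$
Let $\bar\gamma$ and $\bar\ell$ be their means under $q_i$. Then $\bar\ell=\operatorname{fn}_i/\rho_i\le2\operatorname{fn}_i/\rho$, and Lemma 12(a) gives $\bar\gamma\le\bar\ell/b$.

By (3), $\mathbb P(Y\ne\phi(Z_i)\mid i\notin T)\le\bar\gamma/\kappa$. Hence $\operatorname{err}_i\le\bar\gamma/\kappa$, which proves the first claim.

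Let $B=\{a:\gamma(a)>\gamma_1\}$, so that $q_i(B)\le\bar\gamma/\gamma_1$. For $a\notin B$, Lemma 12(b) gives $\ell(a)\ge Q\gamma(a)$.

Condition on $i\notin T$. Given the environment, the $Z_i^j$ are independent, and each has law at most $q_i/\kappa$. If $A_n(Y)$ occurs, one of the following happens among the first three replicates.

- Two have $Z_i\in B$. This has probability at most $3\bar\gamma^2/(\kappa\gamma_1)^2$.
- One has $Z_i\notin B$ and $Y\ne\phi(Z_i)$. By (3), this has probability at most $3\kappa^{-1}\int_{B^c}\gamma\,dq_i\le3\bar\ell/(\kappa Q)$.
- Two have $Z_i\notin B$ and the same value of $\phi(Z_i)$. This has probability at most $3\chi/\kappa^2$, where $\chi=q_i^{\otimes2}\{a,a'\notin B,\ \phi(a)=\phi(a')\}$.

To bound $\chi$, draw one observation from each of two independent environments. With probability $\rho_i^2\chi$, both environments target $i$ at such a pair $a,a'$. Since $\gamma_1\le\frac12$, the two features then coincide with probability at least $\frac14$. So $\chi\le16\operatorname{col}(Y)/\rho^2$. Altogether,
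$$\operatorname{fp}_i\le\frac{12\operatorname{fn}_i^2}{(\kappa\gamma_1b\rho)^2}+\frac{\operatorname{fn}_i}{16}+C_1\operatorname{col}(Y).$$
Take $\varepsilon_1=(\kappa\gamma_1b\rho)^2/192$. ∎

### A.2 Proof of Theorem 6

Fix $\varepsilon=\min\{\varepsilon_1/2,\ \rho(1-\rho)/12\}$, and take $n_2,\delta$ from Lemma 15. Set
$$n_0=\max\{n_1,n_2\},\qquad C=\max\{2/\delta,\,C_1\},\qquad c=\min\{\delta/2,\ \kappa b\rho/4\}.$$
The left side of (1) is at most $2c\le\delta$ for every $i$. If $\operatorname{col}(Y)>\delta$ or $S_n(Y)<\rho-\delta$, the right side is at least $\delta$, and (1) holds.

Otherwise Lemma 15 gives an index $i$ to which Lemma 16 applies. By (12),
$$\rho-S_n(Y)+C_1\operatorname{col}(Y)\ge\rho-\rho_i+\tfrac78\operatorname{fn}_i(Y)\ge c\,\big(\rho-\rho_i+\operatorname{err}_i(Y)\big). \qquad∎$$

### A.3 Proofs of Corollaries 7 and 8

*Corollary 7.* Let $\sigma>0$. For $s\in[0,1]$ put $Y_s=\lfloor g/\sqrt\sigma+s\rfloor$. Then
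$$\operatorname{col}(Y_s)\le\sqrt\sigma,\qquad \operatorname{dist}_i(g)\le\sqrt\sigma+\operatorname{err}_i(Y_s).$$
For uniform $s$, two numbers $x,x'$ are rounded differently with probability at most $|x-x'|/\sqrt\sigma$. In an environment with variance at most $\sigma^2$, two replicates of $g$ differ by at most $\sqrt2\sigma$ on average. Hence some $s$ has
$$S_{n_0}(Y_s)\ge\mathbb P(\operatorname{Var}_E(g)\le\sigma^2)-2n_0\sqrt\sigma .$$
Theorem 6 gives the claim with $C'=C+2n_0+1$. For $\sigma=0$, let $\sigma\downarrow0$ along a sequence on which $i$ is fixed. ∎

*Corollary 8.* Replace $p_i$ by $q_i$ for all $i\in I$. This preserves the null sets of every $P^e$ and of the pooled law, and the new model has $\kappa=1$. Let $g$ be an atomless real feature. Composing it with its distribution function makes it uniform, and this map is almost surely invertible. Corollary 7 with $\sigma=0$ now shows that $g$ is constant with probability at most $\rho$. Equality forces $g=\phi(Z_i)$ almost surely, for some $i$ with $\rho_i=\rho$. Conversely, an atomless $\phi(Z_i)$ is constant exactly when $i\in T$.

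(a) We have $\mathbb E\|Z_I\|_{\rm Var}=d(1-\rho)$. So every $g_j$ attains equality, and $g_j(X)=\phi_j(Z_{\pi(j)})$. In the modified model the causal variables are independent and non-constant. Since $\hat Z$ determines all of them, $\pi$ is onto, hence bijective. By independence again, $\phi_j(Z_{\pi(j)})$ alone determines $Z_{\pi(j)}$.

(b) The law of the replicates determines the law of the random distribution of $X$ under $P^E$. Take the atomless functions of $X$ that are most often constant, and group them by the event on which they are constant. Each group corresponds to one $i$ with $\rho_i=\rho$. It generates the $\sigma$-algebra of $Z_i$ up to null sets, and its event is $\{i\in T\}$.

Now condition on none of these variables being targeted. Assumption 3 holds for the remaining variables, and the pooled null sets are unchanged. Repeat until no atomless feature is constant with positive probability. This happens exactly when all variables have been found. ∎

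### A.4 Proof of Theorem 9

Keep $\varepsilon,\delta$ from A.2 and set $\lambda=\max\{1/\delta,\,8C_1\}$.

We use the relative deviation bound of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events induces at most $\Pi$ patterns on any $2N$ points. Then, with probability at least $1-\beta$, the true and empirical probabilities $P,\hat P$ of all its events satisfy
$$|P-\hat P|\le\sqrt{r'\max(P,\hat P)},\qquad r'=4\log(8\Pi/\beta)/N .$$
In particular,
$$|P-\hat P|\le\sqrt{r'},\qquad P\le2\hat P+r',\qquad\hat P\le2P+r'. \tag{13}$$

For the analysis, attach to each unit its hidden target set. Apply (13) to the events $A_n(h)$, their pairwise symmetric differences, the collision events, and the events defining $\operatorname{fn}_i(h)$ and $\operatorname{fp}_i(h)$. An encoder enters through $n$ equality tests per unit. Sauer's lemma therefore allows $\Pi=(2d+3)(2nN+1)^{2V}$, so $r'=O(r)$. By taking $K$ large, we may assume that $\alpha$ and $r'$ are as small as needed below.

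*Every candidate belongs to a variable.* By (13), a candidate has $S_n(h)-\lambda\operatorname{col}(h)\ge\rho-\delta$. Hence $S_n(h)\ge\rho-\delta$ and $\operatorname{col}(h)\le1/\lambda\le\delta$. Lemma 15 assigns it an index $i$ with
$$\mathbb P(A_n(h)\triangle\{i\in T\})\le3\varepsilon .$$
For $i\ne j$, the events $\{i\in T\}$ and $\{j\in T\}$ differ with probability $2\rho(1-\rho)$. So the agreement events of two candidates differ with probability at most $\frac12\rho(1-\rho)$ if their indices coincide, and at least $\frac32\rho(1-\rho)$ otherwise. By (13), step 3 removes exactly the candidates with the index of the selected encoder.

*Every variable has a candidate.* We have $\operatorname{fn}_i(h_i^*)\le n\alpha$, so
$$\hat F(h_i^*)\ge\rho-(n+\lambda)\alpha-(1+\lambda)\sqrt{r'}\ge\rho-\delta/2 .$$
If $h_i^*$ had index $j\ne i$, then
$$\rho(1-\rho)=\mathbb P(i\in T,\ j\notin T)\le\operatorname{fn}_i(h_i^*)+\operatorname{fp}_j(h_i^*)\le n\alpha+\varepsilon,$$
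which is false for small $\alpha$. The algorithm thus outputs exactly one $\hat h_i$ for each $i$, and $\hat F(\hat h_i)\ge\hat F(h_i^*)$.

*The rate.* Use the empirical form of (12) in this last inequality. The term $\hat{\mathbb P}(i\in T)$ cancels, and (13) gives
$$\widehat{\operatorname{fn}}_i(\hat h_i)+\lambda\,\widehat{\operatorname{col}}(\hat h_i)-\widehat{\operatorname{fp}}_i(\hat h_i)\le2(n+\lambda)\alpha+(1+\lambda)r' .$$
By (13) and Lemma 16, the left side is at least
$$\tfrac12\operatorname{fn}_i+\tfrac\lambda2\operatorname{col}-2\operatorname{fp}_i-(2+\lambda)r'\ \ge\ \tfrac14\operatorname{fn}_i+\tfrac\lambda4\operatorname{col}-(2+\lambda)r',$$
with all quantities evaluated at $\hat h_i$. Thus $\operatorname{fn}_i$ and $\operatorname{col}$ are $O(\alpha+r)$. Lemma 16 gives the same bound for $\operatorname{err}_i$ and $\operatorname{fp}_i$. ∎

### A.5 Proof of Theorem 10

Take independent variables $Z_i=(B_i+U_i)/2$, where $B_i$ is a bit and $U_i$ is an independent uniform variable on $[0,1)$. Let $B_i=1$ with probability $\frac34$ under $p_i$ and $\frac12$ under $q_i$. Assumption 4 holds with $\kappa=\frac12$.

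Join two target sets of the design if they differ in at most $s=(d-3)/m$ elements. A spanning forest of this graph has fewer than $m$ edges, so at most $d-3$ variables change membership along its edges. Hence there are three variables whose membership is constant on each connected component.

Let $\hat T$ be the maximum likelihood estimate of $T$, among the sets of the design, from the bits of one observation. For any $T'$ in the design, the Bhattacharyya bound gives
$$\mathbb P(\hat T=T'\mid T)\le\big(\sqrt{1/8}+\sqrt{3/8}\big)^{|T\triangle T'|}\le e^{-|T\triangle T'|/30}.$$
So $\hat T$ lies in the wrong component with probability at most $me^{-s/30}$.

Among the three variables, two always have the same membership in $\hat T$. Thus some fixed pair, say $1$ and $2$, has the same membership on an event $F$ of probability at least $\frac13$. Let $f_0$ be the identity. Let $f_1$ replace $U_1$ by $U_1+U_2 \bmod 1$ on $F$, and be the identity elsewhere. Since $F$ depends only on the bits, $f_1$ is a bijection that preserves the pooled law.

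(a) Write $(B,U)$ for the components of $X$. On $F$, the first coordinate of $f_1^{-1}(X)$ has uniform part $U_1-U_2\bmod1$. The indicator that this part is below $\frac12$ is a fair bit, independent of $(B,U_j)$ for each fixed $j$. Every predictor based on one coordinate of $X$ therefore errs with probability at least $\mathbb P(F)/2\ge\frac16$.

(b) Consider the map defined like $f_1$, but with the true $T$ in place of $\hat T$. It preserves the joint law of $T$ and all replicates of an environment. If both variables are targeted, it applies a measure-preserving map to their shared uniform parts. If neither is targeted, it does so separately in each replicate. Otherwise it is the identity.

This map agrees with $f_1$ on every observation whose $\hat T$ lies in the correct component. A union bound over the $N$ observations proves (b). ∎
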